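\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\title{A short input-output proof of asymptotic tracking\\
by funnel control with internal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A funnel controller in series with an internal model of the reference can keep
the tracking error within prescribed bounds and, if its base gain is large
enough, drive the error to zero. Berger, Hackl and Trenn proved this for linear
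minimum phase systems with known strict relative degree and positive definite
high-frequency gain, under two compatibility conditions on the gains, funnels
and initial errors. We give a shorter, elementary proof. Two adjugate matrices
eliminate the states and the reference, and leave a first-order equation coupled
to a stable filter. No normal form, reference state trajectory or high-gain
stabilization theorem is needed. The argument also removes the non-resonance
assumption of the original theorem and gives an explicit sufficient gain. The
reference may be unbounded; the states and the plant input are all bounded
exactly when the reference is.
\end{abstract}

\section{Introduction}

Funnel control, which goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02},
confines a tracking error to a prescribed region by raising the gain near the
boundary of that region; see~\cite{BIR25} for a survey. Internal models are the
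classical means of making the error vanish asymptotically~\cite{FW75,Dav76}.
They were used in high-gain adaptive tracking in~\cite{Mar84,HPS90}, and with
funnel control for relative degree one in~\cite{IR06}. Berger, Hackl and
Trenn~\cite[Thm.~4.2]{BHT23} treated arbitrary relative degree and funnels whose
width stays away from zero. Auxiliary errors with constant gains, as in their
controller, also appear in~\cite{BD24,Den25}.

The proof in~\cite{BHT23} is the only one we know for that theorem. Besides the
funnel estimates, it has five ingredients:
\begin{enumerate}
\item[(a)] the plant augmented by the internal model stays in the system class
(an extension of~\cite[Lem.~7.2]{Hac17});
\item[(b)] the reference is an unforced output of the augmented system (an
extension of~\cite[Lem.~5.1.2]{Ilc93}), which is where a non-resonance
assumption enters;
\item[(c)] the Byrnes--Isidori form~\cite[Lem.~3.5]{IRT07};
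\item[(d)] a determinant identity showing that the last auxiliary error is again
a minimum phase output;
\item[(e)] a stabilization theorem for large time-varying
gains~\cite[Rem.~2.2.5]{Ilc93}.
\end{enumerate}

The proof below uses none of the five. It rests on one polynomial identity
between the controller output and the tracking error. This identity turns the
closed loop into $\dot e_r=-k\Gamma e_r+g$, where $g$ is a stably filtered copy
of the last auxiliary error~$e_r$. Both the funnel bound for $e_r$ and the
convergence are read off from this equation. Beyond elementary facts on linear
differential equations, we quote only the Picard--Lindel\"of theorem and the
Hautus test for detectability.

The tools have precedents. Removing the reference by its annihilating polynomial
is an old device of servomechanism theory, and elimination by polynomial
matrices is standard~\cite{PW98}. Closest in method is the input-output approach
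of Logemann and Ilchmann~\cite{LI94} to adaptive servomechanisms. From it we
take the idea of splitting an inverse transfer function into a differentiator
and a stable part. Convolution descriptions are familiar in funnel control,
where they are usually derived from the Byrnes--Isidori
form~\cite[Sec.~2.2]{BIR25}. Kim and Berger~\cite{KB26} use $L^1$ bounds on
upper limits, and bounds on states in terms of inputs and outputs, to analyze a
disturbance observer. Step~3 of our proof is the usual barrier argument of
funnel control, and its estimate for the lower-order errors is adapted
from~\cite[Lem.~4.1]{BHT23}. Our contribution is the short route through these
tools.

Throughout, $\|\cdot\|$ is the Euclidean or the induced matrix norm. A real
polynomial is \emph{Hurwitz} if it has no root with $\re s\ge0$; nonzero
constants are included. We write $D=\mathrm d/\mathrm dt$ and read polynomials
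in $D$ in the sense of distributions, so that they may be applied to continuous
functions.

\subsection{System class}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\quad y=Cx,\quad x(0)=x^0,
\end{equation}
with $A\in\R^{n\times n}$ and $B,C^\top\in\R^{n\times m}$. Put
\[
P(s)=\begin{bmatrix}A-sI&B\\ C&0\end{bmatrix},\qquad G(s)=C(sI-A)^{-1}B .
\]
As in~\cite{BHT23}, $(A,B,C)\in\Sigma_{m,r}$ means that
\begin{itemize}
\item $CA^jB=0$ for $0\le j\le r-2$;
\item $\Gamma:=CA^{r-1}B$, which need not be symmetric, satisfies
$\gamma:=\min_{\|v\|=1}v^\top\Gamma v>0$;
\item $\delta(s):=\det P(s)$ is Hurwitz (minimum phase).
\end{itemize}

\subsection{Control objective}

Let $\Phi$ consist of all $\varphi\in C^1(\R_{\ge0},\R)$ such that $\varphi$ and
$\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and
$\liminf_{t\to\infty}\varphi(t)>0$. Given $\varphi_1\in\Phi$, the error
$e=y-\yr$ is to satisfy $\varphi_1(t)\|e(t)\|<1$ at all times and to tend to
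zero. The controller may use $y,\dot y,\dots,y^{(r-1)}$.

\subsection{Class of reference signals}

For a monic $\alpha\in\R[s]$, references are taken from
\[
\cR(\alpha)=\{\,\yr\in C^\infty(\R_{\ge0},\R^m)\mid\alpha(D)\yr=0\,\}.
\]
The non-resonance condition~\cite[Eq.~(4)]{BHT23} says that $\alpha$ and
$\delta$ have no common root. We do not assume it.

\section{Internal models}\label{sec:im}

Let $p=\deg\alpha$, and let $\beta$ be a monic Hurwitz polynomial of degree $p$
that is coprime to $\alpha$. Take a minimal realization
$(\hat A,\hat b,\hat c,1)$ of $\beta/\alpha$, with $\hat A\in\R^{p\times p}$.
Let $\tilde A,\tilde B,\tilde C$ be block diagonal with $m$ copies of
$\hat A,\hat b,\hat c$, respectively. Then
\begin{equation}\label{eq:im}
\dot z=\tilde Az+\tilde Bw,\quad u=\tilde Cz+w,\quad z(0)=z^0
\end{equation}
is an \emph{internal model} of $\cR(\alpha)$. By minimality,
$(\tilde A,\tilde C)$ is observable. By coprimeness, $\alpha$ divides
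$\det(sI-\hat A)$, and so equals it. Hence
\begin{equation}\label{eq:adj}
\det(sI-\hat A)=\alpha,\qquad \hat c\,\adj(sI-\hat A)\,\hat b=\beta-\alpha .
\end{equation}

Let $N(s)$ be the lower right $m\times m$ block of $\adj P(s)$. The following
identity contains neither the states nor the reference.

\begin{lemma}\label{lem:elim}
Let $(x,z)$ solve \eqref{eq:plant}, \eqref{eq:im} on $[0,\omega)$ for a
continuous $w$, and let $\yr\in\cR(\alpha)$. Then $e=y-\yr$ satisfies
\begin{equation}\label{eq:elim}
(\delta\beta)(D)\,w=(\alpha N)(D)\,e .
\end{equation}
\end{lemma}

\begin{proof}
The plant equations read $P(D)\binom xu=\binom0y$. Applying $\adj P(D)$ gives
$\delta(D)u=N(D)y$. The $j$th block of \eqref{eq:im} reads
$(DI-\hat A)z_j=\hat bw_j$, with $\hat cz_j=u_j-w_j$. Applying
$\hat c\,\adj(DI-\hat A)$ and using \eqref{eq:adj} gives $\alpha(D)u=\beta(D)w$.
Since $\alpha(D)y=\alpha(D)e$,
\[
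(\delta\beta)(D)w=(\alpha\delta)(D)u=(\alpha N)(D)y=(\alpha N)(D)e.\qedhere
\]
\end{proof}

\section{Controller design}

For constants $k_1,\dots,k_r>0$ and $\varphi_r\in\Phi$, the controller
of~\cite{BHT23} is
\begin{equation}\label{eq:con}
\boxed{\begin{aligned}
e_1&=e,\qquad e_{i+1}=\dot e_i+k_ie_i\quad(1\le i<r),\\
w&=-ke_r,\qquad k=\frac{k_r}{1-\varphi_r^2\|e_r\|^2}.
\end{aligned}}
\end{equation}
Its parameters are linked to funnels $\varphi_1,\dots,\varphi_r\in\Phi$ by the
two conditions of~\cite{BHT23}:
\begin{align}
k_i>M_i:=\Big\|\frac{\dot\varphi_i}{\varphi_i}\Big\|_\infty
+\Big\|\frac{\varphi_i}{\varphi_{i+1}}\Big\|_\infty,&\quad 1\le i<r,\tag{K1}\\
\varphi_i(0)\|e_i(0)\|<1,&\quad 1\le i\le r.\tag{K2}
\end{align}
A solution of the closed loop \eqref{eq:plant}, \eqref{eq:im}, \eqref{eq:con} is
a locally absolutely continuous $(x,z)$ on an interval $[0,\omega)$ that has the
given initial value and satisfies the equations almost everywhere. It is maximal
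if it cannot be continued as a solution.

We have $e_r=q(D)e$ for the Hurwitz polynomial $q(s)=\prod_{i=1}^{r-1}(s+k_i)$.
Define
\begin{equation}\label{eq:hR}
h=\delta\beta q,\qquad R=s\,h\,I-\Gamma\alpha N,\qquad H=R/h .
\end{equation}
The polynomial $h$ is Hurwitz. The matrix $N/\delta$ is the lower right block of
$P^{-1}$, that is, the inverse of the Schur complement $G$. Thus
\begin{equation}\label{eq:H}
H(s)=sI-\frac{\alpha(s)}{\beta(s)q(s)}\,\Gamma\,G(s)^{-1}.
\end{equation}
As $s\to\infty$ we have $G(s)=s^{-r}(\Gamma+O(1/s))$ and
$\alpha/(\beta q)=s^{1-r}(1+O(1/s))$. The subtracted term in \eqref{eq:H} is
therefore $sI+O(1)$, and \emph{$H$ is proper}.

\section{Funnel control -- main result}

We first recall how stable filters act on bounded signals. Suppose $h$ is
Hurwitz, $R$ is a polynomial matrix and $H=R/h$ is proper. Then $H-H(\infty)$ is
the Laplace transform of an exponentially decaying function $K$, and we set
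\[
\|H\|_1=\|H(\infty)\|+\int_0^\infty\|K(t)\|\,\mathrm dt<\infty .
\]

\begin{lemma}\label{lem:filter}
For any such $h$ and $R$, let $f,g$ be continuous on $[0,\omega)$, with $f$
bounded and $h(D)g=R(D)f$. Then $g$ is bounded. If $\omega=\infty$, then
\[
\limsup_{t\to\infty}\|g(t)\|\le\|H\|_1\limsup_{t\to\infty}\|f(t)\| .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ solve $h(D)\zeta=f$ with zero initial data. Variation of constants
gives
\[
(R(D)\zeta)(t)=H(\infty)f(t)+\int_0^tK(\tau)f(t-\tau)\,\mathrm d\tau .
\]
This function is bounded, and it obeys the asserted estimate by Fatou's lemma.
The difference $d=g-R(D)\zeta$ solves $h(D)d=0$, so it decays exponentially.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(A,B,C)\in\Sigma_{m,r}$, let $\alpha\in\R[s]$ be monic, and let
\eqref{eq:im} be an internal model of $\cR(\alpha)$. Let $x^0\in\R^n$,
$z^0\in\R^{mp}$, $\yr\in\cR(\alpha)$, $\varphi_1,\dots,\varphi_r\in\Phi$ and
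$k_1,\dots,k_r>0$ satisfy \textup{(K1)} and \textup{(K2)}. Then the closed loop
\eqref{eq:plant}, \eqref{eq:im}, \eqref{eq:con} has a unique maximal solution
$(x,z)$, defined on $[0,\omega)$, and:
\begin{enumerate}
\item[(i)] $\omega=\infty$.
\item[(ii)] For $i=1,\dots,r$ there is $\eps_i\in(0,1)$ with
$\varphi_i(t)\|e_i(t)\|\le\eps_i$ for all $t\ge0$.
\item[(iii)] $k$ and $w$ are bounded, and there is $c>0$ such that
\begin{equation}\label{eq:growth}
\|(x,z,u)(t)\|\le c\,\Big(1+\max_{0\le\tau\le t}\|\yr(\tau)\|\Big)
\end{equation}
for all $t\ge0$. The signals $x,z,u$ are all bounded if and only if $\yr$ is
bounded.
\item[(iv)] If $k_r>\|H\|_1/\gamma$, with $H$ from \eqref{eq:H}, then
$e^{(j)}(t)\to0$ as $t\to\infty$ for $j=0,\dots,r-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Local solution.}
Since $y^{(j)}=CA^jx$ for $j<r$, each $e_i$ is a smooth function of $(t,x)$. Put
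$V_i=\varphi_i^2\|e_i\|^2$. The set
\[
\Omega=\{(t,x,z)\mid t\ge0,\ V_i<1\text{ for }i=1,\dots,r\}
\]
is relatively open and contains $(0,x^0,z^0)$ by (K2). On $\Omega$ the
closed-loop vector field is $C^1$. By the Picard--Lindel\"of
theorem~\cite[\S10]{Wal98}, there is a unique maximal solution in $\Omega$. It
is $C^1$ on its interval $[0,\omega)$, and if $\omega<\infty$ its graph lies in
no compact subset of $\Omega$.

Each $e_i$ is bounded on $[0,\omega)$. Indeed, fix $t_0\in(0,\omega)$. Then
$e_i$ is continuous on $[0,t_0]$, and afterwards
$\|e_i\|\le1/\inf_{t\ge t_0}\varphi_i(t)<\infty$.

\emph{Step 2: A first-order equation.}
Applying $q(D)$ to \eqref{eq:elim} gives $h(D)w=(\alpha N)(D)e_r$. By
\eqref{eq:con} and \eqref{eq:hR}, the continuous function
$g:=\dot e_r-\Gamma w$ therefore satisfies
\begin{equation}\label{eq:red}
\boxed{\ \dot e_r=-k\Gamma e_r+g,\qquad h(D)g=R(D)e_r .\ }
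\end{equation}
By Lemma~\ref{lem:filter}, $g$ is bounded.

\emph{Step 3: The funnel bounds.}
For $i<r$ and $t>0$, the relation $\dot e_i=e_{i+1}-k_ie_i$ and the bounds
$V_i,V_{i+1}<1$ give
\[
\tfrac12\dot V_i\le\frac{\dot\varphi_i}{\varphi_i}V_i
+\frac{\varphi_i}{\varphi_{i+1}}\sqrt{V_iV_{i+1}}-k_iV_i\le M_i-k_iV_i .
\]
For $i=r$, let $M_r>0$ be an upper bound of the bounded function
$\varphi_r\dot\varphi_r\|e_r\|^2+\varphi_r^2e_r^\top g$. Then \eqref{eq:red}
gives
\[
\tfrac12\dot V_r\le M_r-\gamma k_r\frac{V_r}{1-V_r}.
\]
Set $\theta_i=M_i/k_i$ for $i<r$, and $\theta_r=M_r/(M_r+\gamma k_r)$. In view
of (K1), all these numbers lie in $(0,1)$. For every $i$ we have $\dot V_i<0$
whenever $V_i>\theta_i$. Hence
\[
V_i\le\eps_i^2:=\max\{V_i(0),\theta_i\}<1\quad\text{on }[0,\omega).
\]
In particular, $k$ and $w=-ke_r$ are bounded.

\emph{Step 4: Assertions (i)--(iii).}
The state $X=\binom xz$ obeys $\dot X=A_\ic X+B_\ic w$, $y=C_\ic X$, where
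\[
A_\ic=\begin{bmatrix}A&B\tilde C\\0&\tilde A\end{bmatrix},\quad
B_\ic=\begin{bmatrix}B\\ \tilde B\end{bmatrix},\quad
C_\ic=\begin{bmatrix}C&0\end{bmatrix}.
\]
The Hautus test~\cite[Ch.~3]{TSH01} says: if $\ker C_\ic$ contains no complex
eigenvector of $A_\ic$ for an eigenvalue with $\re\lambda\ge0$, then there is an
$L$ such that all eigenvalues of $A_\ic-LC_\ic$ have negative real part. Such an
eigenvector $\binom\xi\eta$ would satisfy
$P(\lambda)\binom{\xi}{\tilde C\eta}=0$ and $\tilde A\eta=\lambda\eta$. Since
$\delta(\lambda)\ne0$, this forces $\xi=0$ and $\tilde C\eta=0$, and then
$\eta=0$ by observability. So $L$ exists. Variation of constants in
\[
\dot X=(A_\ic-LC_\ic)X+B_\ic w+Le+L\yr ,
\]
where $w$ and $e$ are bounded, together with $u=\tilde Cz+w$, yields
\eqref{eq:growth} on $[0,\omega)$.

If $\omega$ were finite, \eqref{eq:growth} and Step~3 would confine the graph to
a compact subset of $\Omega$. Thus $\omega=\infty$. By local uniqueness no
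closed-loop solution can then leave $\Omega$, so the restriction to $\Omega$ has
excluded none. Finally, if $x$ is bounded, so is $\yr=Cx-e$. This proves
(i)--(iii).

\emph{Step 5: Assertion (iv).}
Let $a=\gamma k_r>\|H\|_1$. From \eqref{eq:red} and $k\ge k_r$,
\[
D\|e_r\|^2\le-2a\|e_r\|^2+2\|e_r\|\|g\|\le-a\|e_r\|^2+\tfrac1a\|g\|^2 .
\]
Integrating this inequality and then using Lemma~\ref{lem:filter}, we obtain
\[
\limsup_{t\to\infty}\|e_r\|\le\frac1a\limsup_{t\to\infty}\|g\|
\le\frac{\|H\|_1}{a}\limsup_{t\to\infty}\|e_r\| .
\]
The left side is finite and $\|H\|_1/a<1$, so $e_r\to0$. For $j\le r-1$ we have
$q(D)e^{(j)}=D^je_r$, and $s^j/q(s)$ is proper. Lemma~\ref{lem:filter} now gives
$e^{(j)}\to0$.
\end{proof}

The threshold in (iv) depends only on the plant, on $\alpha,\beta$ and on
$k_1,\dots,k_{r-1}$. Neither it nor (K1), (K2) involves $k_r$, so convergence
holds for all sufficiently large $k_r$, as asserted in~\cite{BHT23}.

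\begin{remark}[Unbounded references]
As printed, \cite[Thm.~4.2(iii)]{BHT23} asserts that $x,z,u$ are bounded for
every $\yr\in\cR(\alpha)$. This fails for a ramp, because $Cx=\yr+e$ with $e$
bounded; Step~4 of the proof there takes $\yr$ to be bounded. Our (iii) gives
that assertion in every case in which it is true, and \eqref{eq:growth} in all
cases. All other assertions of that theorem have been proved for every
$\yr\in\cR(\alpha)$.
\end{remark}

\section{Illustrative example}

Consider the unstable plant
\[
\dot x_1=x_2,\quad\dot x_2=x_2+u,\quad y=x_1+x_2 .
\]
Here $r=1$, $\Gamma=1$, $\delta(s)=s+1$ and $N(s)=s(s-1)$. Take $\alpha(s)=s+1$
and $\beta(s)=s+2$, realized by $\dot z=-z+w$, $u=z+w$. The non-resonance
condition fails, and so does ingredient~(b) of the original proof. Indeed, $w=0$
implies $D(D-1)y=(D+1)u=0$, so the reference $\yr(t)=\exp(-t)$ is not an
unforced output. Theorem~\ref{thm:main} applies nevertheless. We find
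\[
H(s)=s-\frac{s(s-1)}{s+2}=3-\frac6{s+2},\qquad\|H\|_1=6 .
\]
Hence $k_1>6$ gives $e\to0$ for every $\yr\in\cR(\alpha)$, every
$\varphi_1\in\Phi$ and all initial values satisfying (K2).

Some lower bound on the gain is necessary. For $\yr=0$ and $\varphi_1=1$ we have
$g=2x_2+z$ and
\[
\dot e=g-ke,\qquad\dot g=g-3ke,\qquad k=k_1/(1-e^2).
\]
The linearization at the origin has trace $1-k_1$ and determinant $2k_1$. For
$0<k_1<1$ the origin is thus a source, and no nonzero solution tends to it.
Since $e\to0$ would imply $g\to0$ by Lemma~\ref{lem:filter}, an error with
$0<|e(0)|<1$ stays in the funnel but does not tend to zero.

\end{document}
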